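# Sample-based clustering in normed spaces, with matching bounds on the sample complexity of *K*-median and *K*-means

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the geometries in which an almost optimal set of cluster centers can be found from a sample whose size depends on neither the distribution nor the dimension. Ben-David (2007) showed that this is possible in Hilbert space, and obtained factors 2 (*K*-median) and 4 (*K*-means) in general metric spaces. We settle the question for infinite-dimensional normed spaces, up to logarithmic factors and an arbitrarily small perturbation of the norm. Let $d(t)$ be the number of unit functionals that the unit ball can shatter with margin $t$. In every normed space, about $k\epsilon^{-2}\sup_{t\ge\epsilon}t\,d(t)$ examples suffice for additive error $\epsilon$. Every infinite-dimensional space carries a norm, arbitrarily close to the given one, that requires this many examples for all $k\ge2$. For norms close to a Hilbert norm the tight bound is therefore $\widetilde\Theta(k/\epsilon^3)$, although the Hilbert norm itself needs only $\widetilde O(k/\epsilon^2)$. We also obtain a dichotomy. If a space has nontrivial type, every equivalent norm admits factor 1. Otherwise some equivalent norm admits nothing better than 2 and 4. Our main tool is a property of description schemes, *domination*, which gives sharp rates even where uniform convergence fails.

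**Keywords** k-median clustering · k-means clustering · Sample complexity · Description schemes · Banach spaces

## 1 Introduction

This paper is concerned with the following question:

> A learner sees independent draws from an unknown distribution on the unit ball of a normed space, and must place $k$ centers whose expected cost is within $\epsilon$ of the best possible. Which property of the space decides whether this can be done, and how many draws it takes?

Ben-David (2007) set up a framework for such questions. His algorithm describes a clustering by a few sample points and some side information, and returns the description that does best on the sample. In any bounded metric space it attains factor 2 for *K*-median and factor 4 for *K*-means, up to an additive $\epsilon$ (see also Czumaj and Sohler, 2004). In Hilbert space it attains factor 1, because good centers lie in the convex hull of the data, where Maurey's lemma approximates them by short averages.

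The Hilbert case is now well understood. Its sample complexity is $\widetilde\Theta(k/\epsilon^2)$ (Bartlett, Linder and Lugosi, 1998; Biau, Devroye and Lugosi, 2008; Fefferman, Mitter and Narayanan, 2016; Bucarelli et al., 2023). For general Banach spaces there are existence theorems for optimal quantizers (Graf, Luschgy and Pagès, 2007), and rates under metric entropy assumptions (Laloë, 2010). We know of no general distribution-free and dimension-free guarantee beyond the factors 2 and 4.

Both Hilbert space arguments break down in other norms. Good centers need not lie near the convex hull of the data. Moreover, empirical costs need not converge uniformly, even for norms arbitrarily close to a Hilbert norm (Section 5.2).

We show that the answer is governed by the margin dimension $d_X(t)$ of linear classification, through the quantity

$$\frac{k}{\epsilon^2}\,\sup_{\epsilon\le t\le 1}\;t\,d_X(t).$$

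Up to logarithms and a constant rescaling of $\epsilon$, this many examples suffice in every normed space, and for every convex Lipschitz measure of distortion (Theorem 3). In infinite dimensions they are also necessary for *K*-median and *K*-means, for all $k\ge2$ and all small $\epsilon$ at once, after an arbitrarily small change of the norm (Theorem 5). Some change has to be allowed, as Hilbert space shows.

The proofs build on several existing ideas.

- Our centers are averages over random half-samples. Lemma 2 is a convex, scale-sensitive version of the leave-one-out analyses of bagging in adversarially robust classification by Montasser (2026) and Hanneke and Shaeiri (2026). See also Soloff, Barber and Willett (2024).
- Guessing labels to make a problem realizable follows Hopkins et al. (2022).
- Variance-sensitive chaining is classical (e.g., Massart and Nédélec, 2006).
- Convex penalties in many independent directions were used against uniform convergence by Shalev-Shwartz et al. (2010) and Feldman (2016). We show that with two or more centers they obstruct every learner, and that they can be written into a norm.

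### 1.1 The geometric view

A space has *type* $p\in[1,2]$ if $\mathrm E\|\sum\sigma_ix_i\|\le C_p(\sum\|x_i\|^p)^{1/p}$ for all finite families of vectors, where the $\sigma_i$ are random signs. It has *nontrivial type* if this holds for some $p>1$.

Our results show that nontrivial type is exactly what separates Ben-David's two regimes (Theorem 9). Type also determines the rate. If $p>1$ is the supremum of the types of the dual space and $1/p+1/q=1$, then the worst exponent of $1/\epsilon$ among equivalent norms is $q+1$ (Corollary 8).

## 2 Formal setting

Throughout, $X\neq\{0\}$ is a real separable Banach space, $X^*$ is its dual, and $B_X$, $B_{X^*}$ are the closed unit balls. The letter $C$ denotes absolute constants, and $u_+=\max\{u,0\}$. Samples are sequences, and $\mathrm E_S$ denotes the average over a sample $S$.

A *clustering problem* consists of a domain $Z$, a set $\mathcal T$ of clusterings, and a nonnegative loss $L_T$ on $Z$ for each $T\in\mathcal T$. We write

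$$R(P,T)=\mathrm E_PL_T,\qquad R(S,T)=\mathrm E_SL_T,\qquad Opt(P)=\inf_TR(P,T).$$

**Definition 1** (Ben-David, 2007). A problem is *$\alpha$-approximable from samples* if for all $\epsilon,\delta\in(0,1)$ there are a sample size $m$ and an algorithm $\mathcal A$ such that, for every $P$, with probability at least $1-\delta$ over $S\sim P^m$,

$$R(P,\mathcal A(S))\le\alpha\,Opt(P)+\epsilon .$$

The *sample complexity* is the least such $m$ for $\alpha=1$ and $\delta=1/3$. Our lower bounds also cover randomized algorithms.

### 2.1 The clustering problems

**Definition 2** (*K*-median and *K*-means in $X$). The domain is $B_X$, a clustering is a $k$-tuple $T$ of points of $X$, and $L_T(x)=\min_{c\in T}\|x-c\|^r$. Here $r=1$ for *K*-median and $r=2$ for *K*-means.

**Definition 3** (Vector quantization with convex distortion). The centers come from a nonempty convex set $\mathcal C\subseteq B_X$, and $L_T(z)=\min_{c\in T}f(c,z)$. The distortion $f:\mathcal C\times Z\to[0,1]$ is convex and 1-Lipschitz in $c$, and measurable in $z$.

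Definition 2 reduces to Definition 3. A center of norm greater than 2 can be replaced by the origin at no cost, so we may take $\mathcal C=B_X$ and $f(c,x)=\|x-2c\|^r/12$.

### 2.2 The tools

**Definition 4** (Margin dimension). Functionals $g_1,\dots,g_d\in B_{X^*}$ are *$t$-shattered* if for every $\sigma\in\{\pm1\}^d$ there is $v_\sigma\in B_X$ with $\sigma_ig_i(v_\sigma)\ge t$ for all $i$. Let $d_X(t)$ be the supremum of such $d$, and put

$$D_X(\epsilon)=\sup_{\epsilon\le t\le1}t\,d_X(t)\in[1,\infty].$$

The convex hull of the vectors $(g_i(v_\sigma))_i$ has support function at least $t\|\cdot\|_1$, so it contains $[-t,t]^d$. We may therefore always choose *exact witnesses*, with $g_i(v_\sigma)=t\sigma_i$.

Shattering implies $\|\sum a_ig_i\|\ge t\|a\|_1$ for all $a$. Conversely, by separation, this inequality implies $t'$-shattering for every $t'<t$. Passing to an equivalent norm only rescales the argument of $d_X$, in the sense of upper and lower bounds.

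We use four known facts. For the last three see Milman and Schechtman (1986) and Diestel, Jarchow and Tonge (1995).

**(F1)** For $g_1,\dots,g_n\in B_{X^*}$ and $0<s\le1$, the set $\{(g_i(c))_i:c\in B_X\}$ has a sup-norm cover of radius $s$ and size at most $\exp(C\,d_X(s/4)\ln^2(2n/s))$. This is the fat-shattering bound of Alon et al. (1997); see Anthony and Bartlett (1999, Theorem 12.8). The thresholds in their definition may be taken to be zero, by replacing $v_\sigma$ with $(v_\sigma-v_{-\sigma})/2$.

**(F2)** (Dvoretzky) Every infinite-dimensional Banach space contains $(1+\xi)$-isomorphic copies of $\ell_2^n$, for all $n$ and $\xi>0$.

**(F3)** (Giesy, Pisier) $X$ has nontrivial type iff $X^*$ does, iff $X^*$ does not contain the spaces $\ell_1^n$ with uniformly bounded distortion. Equivalently, $d_X(t)<\infty$ for every $t>0$.

**(F4)** (Maurey–Pisier) If $p$ is the supremum of the types of an infinite-dimensional Banach space, the space contains 2-isomorphic copies of $\ell_p^n$ for all $n$.

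A *description scheme* with a finite label set $I$ is a sequence of maps $G_j:(Z\times I)^j\to\mathcal T$. We say that $T'$ has a *description of length $j$ from $S$* if it is the value of $G_j$ on $j$ labeled members of $S$, with repetitions allowed.

**Definition 5** (Domination). A scheme is *$V$-dominating up to length $\ell$* if for every sample $S$, every $T\in\mathcal T$ and every $1\le j\le\ell$, some $T'$ with a description of length $j$ from $S$ satisfies

$$\mathrm E_S\,(L_{T'}-L_T)_+\le V/j .$$

Without the positive part, this is Ben-David's additive coverage. Coverage lets gains at some points pay for losses at others, and domination does not.

## 3 Approximation by dominating schemes in the general setting

Coverage alone would call for descriptions of length $V/\epsilon$, and a union bound over them gives sample size about $V/\epsilon^3$. Domination saves a factor $1/\epsilon$ with the same algorithm. The reason is that a clustering which nearly dominates an almost optimal one must be close to it in $L_1$.

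**Theorem 1.** *Suppose the losses lie in $[0,1]$ and the scheme is $V$-dominating up to length $\ell=2^J$, with $V\ge1$. Let $\mathcal A(S)$ minimize $R(S,\cdot)$ over the descriptions of length $\ell$ from $S$. Let $m\ge3$, $b=\ln(m|I|)$ and $H=\ln(1/\delta)$. For every $P$, with probability at least $1-\delta$,*

$$R(P,\mathcal A(S))\le Opt(P)+\frac V\ell+C(J+1)\left(\sqrt{\frac{Vb+H}{m}}+\frac{\ell b+H}{m}\right).$$

**Proof:** Put $T_J=\mathcal A(S)$. Domination gives

$$R(S,T_J)\le\inf_TR(S,T)+V/\ell.\tag{1}$$

For $0\le s<J$, choose $T_s$ with a description of length $2^s$ from $S$ and $\mathrm E_S(L_{T_s}-L_{T_J})_+\le V2^{-s}$. Since $|u|=2u_+-u$, inequality (1) yields

$$\mathrm E_S|L_{T_s}-L_{T_J}|\le2V2^{-s}+V/\ell\le3V2^{-s}.$$

Let $u_0=L_{T_0}$ and $u_s=L_{T_s}-L_{T_{s-1}}$ for $1\le s\le J$. Then $L_{T_J}=\sum_su_s$, and

$$\mathrm E_Su_s^2\le\mathrm E_S|u_s|\le v_s:=\min\{1,\,9V2^{-s}\}.$$

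Set $W_s=6\cdot2^sb+H$ and $\lambda_s=\min\{1/2,\sqrt{W_s/(mv_s)}\}$. These numbers do not depend on $S$. For any fixed $u:Z\to[-1,1]$, the inequality $e^{-y-y^2}\le1-y$, valid for $|y|\le1/2$, gives

$$\mathrm E_P\exp\big(\lambda_s(\mathrm E_Pu-u)-\lambda_s^2u^2\big)\le1.\tag{2}$$

The function $u_s$ is specified by at most $2^{s+1}$ sample positions with labels, for which there are at most $\exp(2^{s+1}b)$ choices. Fix one choice and condition on the points in those positions. The resulting function $u$ is then fixed, and the remaining points are i.i.d.

By (2) and Markov's inequality, the sum of the exponent in (2) over the remaining points exceeds $2^{s+1}b+(s+2)\ln2+H$ with probability at most $\delta2^{-s-2}\exp(-2^{s+1}b)$. Each omitted point contributes at most 1 to the full sum. A union bound over all choices and levels shows that, with probability at least $1-\delta/2$, for every $s$,

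$$\mathrm E_Pu_s-\mathrm E_Su_s\le\lambda_sv_s+\frac{W_s}{\lambda_sm}\le2\sqrt{\frac{v_sW_s}m}+\frac{2W_s}m .$$

Here $v_sW_s\le54Vb+H$ and $W_s\le6\ell b+H$. Summing over $s$ bounds $R(P,T_J)-R(S,T_J)$.

Finally, fix $T^*$ with $R(P,T^*)\le Opt(P)+1/m$. By Hoeffding's inequality, $R(S,T^*)\le R(P,T^*)+\sqrt{\ln(2/\delta)/(2m)}$ with probability at least $1-\delta/2$. Together with (1), this completes the proof. □

## 4 *K*-median, *K*-means and vector quantization in normed spaces

We now build a dominating scheme for Definition 3. Fix $\eta\in(0,1)$ and let $\Gamma=\{\eta,2\eta,\dots,(\lfloor1/\eta\rfloor+1)\eta\}$. We read a pair $(z,y)\in Z\times\Gamma$ as the constraint $f(c,z)<y$ on a center $c$. A finite sequence $U$ of constraints is *feasible* if some $c\in\mathcal C$ satisfies all of them.

Fix a dense sequence in $\mathcal C$. Let $h(U)$ be its first member that satisfies $U$, or simply its first member if $U$ is infeasible. Define

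$$\bar h(U)=\mathrm E\,h(U'),$$

where $U'$ retains each entry of $U$ independently with probability $1/2$. By convexity, $\bar h(U)\in\mathcal C$.

**The scheme.** The label set is $I=\{1,\dots,k\}\times\Gamma$. A point $z$ with label $(\kappa,y)$ contributes the constraint $(z,y)$ to a list $U_\kappa$. The clustering described is $(\bar h(U_1),\dots,\bar h(U_k))$.

**Lemma 2.** *Let $U=((z_i,y_i))_{i\le n}$ be feasible, and let $U^{-i}$ omit its $i$-th entry. Then*

$$\sum_{i=1}^n\big(f(\bar h(U^{-i}),z_i)-y_i\big)_+\le2n\eta+C\,D_X(\eta/8)\ln^3(2n/\eta).$$

**Proof:** Put $c_i=\bar h(U^{-i})$. The function $f(\cdot,z_i)$ has the convex 1-Lipschitz extension $x\mapsto\inf_{c\in\mathcal C}\{f(c,z_i)+\|x-c\|\}$, so it has a subgradient $g_i\in B_{X^*}$ at $c_i$. Define the affine function

$$e_i(c)=f(c_i,z_i)-y_i+g_i(c-c_i).$$

On $\mathcal C$ we have $e_i(c)\le f(c,z_i)-y_i\le1$.

Let $A$ be a uniformly random subset of $\{1,\dots,n\}$, and let $h_A$ be the value of $h$ on the constraints indexed by $A$. Then $e_i(h_A)<0$ for $i\in A$, and $c_i=\mathrm E[h_A\mid i\notin A]$. As $e_i$ is affine, $e_i(c_i)_+\le2\,\mathrm E\,e_i(h_A)_+$. Writing $Y_t=\#\{i:e_i(h_A)>t\}$, we get

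$$\sum_ie_i(c_i)_+\le2n\eta+2\int_\eta^1\mathrm E\,Y_t\,dt.\tag{3}$$

By (F1) and a translation, the vectors $(e_i(c))_i$, $c\in\mathcal C$, have a sup-norm cover of radius $t/2$ and size $\mathcal N_t$, where $\ln\mathcal N_t\le Cd_X(t/8)\ln^2(2n/t)$. This cover does not depend on $A$.

If $v$ is a cover vector within $t/2$ of $(e_i(h_A))_i$, the set $\{i:v_i>t/2\}$ has at least $Y_t$ elements and is disjoint from $A$. A fixed set of size at least $j$ avoids $A$ with probability at most $2^{-j}$. Hence $\Pr[Y_t\ge j]\le\mathcal N_t2^{-j}$, and $\mathrm EY_t\le\log_2\mathcal N_t+2$. Substitute this in (3) and use $d_X(t/8)\le8D_X(\eta/8)/t$. □

**Theorem 3.** *There is an absolute constant $C$ with the following property. Consider K-median, K-means, or vector quantization with a convex distortion, in any space $X$. If $\epsilon,\delta\in(0,1)$, $m\ge3$ and*

$$\frac m{\ln^6m}\ \ge\ C\,\frac{k\,D_X(\epsilon/C)+\ln(1/\delta)}{\epsilon^2},$$

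*then, for suitable $\eta$ and $\ell$, empirical risk minimization over the scheme above has risk at most $Opt(P)+\epsilon$ with probability at least $1-\delta$, for every $P$.*

**Proof:** By Section 2.1 it suffices to treat Definition 3. Take $\eta=\epsilon/16$ and write $D=D_X(\eta/8)$.

We first verify domination. Given $S$ and $T$, label each $z\in S$ by the index of its best center in $T$ and by the least $y\in\Gamma$ exceeding $L_T(z)$. Then $y\le L_T(z)+\eta$, and constraints that share a cluster index are jointly feasible.

Let $j\le m$, and draw $z_1,\dots,z_{j+1}$ independently and uniformly from $S$. Let $T^{-i}$ be the clustering described by all these labeled points except the $i$-th. Applying Lemma 2 in each cluster gives

$$\sum_{i=1}^{j+1}\big(L_{T^{-i}}(z_i)-L_T(z_i)\big)_+\le3(j+1)\eta+\Lambda,\qquad\Lambda:=CkD\ln^3(4m/\eta)\ge1 .$$

By exchangeability, each summand has the same expectation as $\mathrm E_S(L_{T^{-(j+1)}}-L_T)_+$. So some description of length $j$ achieves $3\eta+\Lambda/j$.

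Let $\ell$ be the largest power of two not exceeding $\Lambda/\eta$. When the constant in the hypothesis is large enough, we have $|I|\le2k/\eta\le m$, $\Lambda=O(kD\ln^3m)$ and $\ell\le m$. Thus the scheme is $V$-dominating up to length $\ell$ with $V=4\Lambda$, and $V/\ell\le8\eta=\epsilon/2$.

In Theorem 1, both $J+1$ and $b$ are $O(\ln m)$. Its remaining error term is therefore

$$O\left(\sqrt{\frac{(kD+H)\ln^6m}{m}}+\frac{(kD+H)\ln^5m}{\epsilon m}\right),$$

which is at most $\epsilon/2$ by the hypothesis. □

Below, $\widetilde O$ hides a power of the logarithm of its argument.

**Corollary 4.** *If $X^*$ has type $p>1$ with constant $C_p$, and $1/p+1/q=1$, then these problems have sample complexity $\widetilde O\big(k(CC_p)^q/\epsilon^{q+1}\big)$. For $n\times n$ matrices under the trace norm, the sample complexity is $\widetilde O(k\ln(2n)/\epsilon^3)$.*

**Proof:** A $t$-shattered family satisfies $td\le\mathrm E\|\sum\sigma_ig_i\|\le C_pd^{1/p}$, so $d_X(t)\le(C_p/t)^q$. The dual of the trace norm is the operator norm, for which $\mathrm E\|\sum\sigma_ig_i\|\le\sqrt{2d\ln(2n)}$ (Tropp, 2015, Theorem 4.1.1). □

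### 4.1 Consequences for computation

Take $P$ to be uniform on a finite input set in $B_X$. The algorithm reads $m$ random input points and solves at most $k(2m|I|)^\ell$ convex feasibility problems, each with at most $\ell$ constraints. The particular choice of $h$ served only to ensure measurability, and any fixed rule that maps a feasible set of constraints to a solution will do. In a space of nontrivial type, these counts are independent of the input size and of the dimension that the input spans.

## 5 Matching lower bounds

**Theorem 5.** *For every $\theta\in(0,1)$ there is $c_\theta>0$ such that every infinite-dimensional $X$ carries a norm $N$ with*

$$\|x\|\le N(x)\le(1+\theta)\|x\|$$

*and the following property. For all $k\ge2$ and $0<\epsilon\le c_\theta$, both K-median and K-means in $(X,N)$ have sample complexity at least*

$$c_\theta\,\frac{k\,D_X(\epsilon/c_\theta)}{\epsilon^2}.$$

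Since $D_{(X,N)}(\epsilon)\le2D_X(\epsilon/2)$, this matches Theorem 3. The condition $k\ge2$ is needed. For a norm equivalent to a Hilbert norm, stochastic gradient descent learns a single center from $O(1/\epsilon^2)$ examples.

We first show that a small change of the norm can simulate any countable collection of convex distortions. We then construct hard distortions.

### 5.1 Writing convex distortions into a norm

Fix $\lambda=\theta/4$, $\rho=\lambda/20$ and $a=1+3\lambda$.

**Lemma 6.** *Let $X$ be infinite-dimensional, and let $E_1,E_2,\dots$ be disjoint finite index sets. There are $w_i\in X$ and $\varphi_i\in X^*$, for $i\in\bigcup_sE_s$, such that*

$$\varphi_i(w_i)=1,\qquad\|w_i\|\le1+2\lambda,\qquad|\varphi_j(w_i)|\le1-\lambda/2\quad(j\ne i),$$

*and $\sum_{i\in E_s}\varphi_i(x)^2\le\|x\|^2$ for all $s$ and $x$.*

**Proof:** We choose the blocks in turn. By (F2) in $X^*$, for any $n$ there are $\varphi_1,\dots,\varphi_n$ with

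$$(1+\lambda/4)^{-1}\|y\|_2\le\Big\|\sum y_i\varphi_i\Big\|\le\|y\|_2\qquad(y\in\mathbb R^n).$$

The upper estimate gives $\sum\varphi_i(x)^2\le\|x\|^2$. By the lower estimate and separation, the image of $B_X$ under $x\mapsto(\varphi_i(x))_i$ contains the Euclidean ball of radius $(1+\lambda/3)^{-1}$. So there are $u_i$ with $\varphi_j(u_i)=\delta_{ij}$ and $\|u_i\|\le1+\lambda/3$.

For each previously chosen $w$, at most $4\|w\|^2\le9$ indices have $|\varphi_i(w)|>1/2$. Discard them. If $n$ is large enough, the pigeonhole principle gives $|E_s|+1$ remaining indices on whose vectors $u_i$ each previously chosen functional varies by at most $1/10$. Call one of them $i_0$, identify the others with $E_s$, and put $w_i=u_i-\lambda u_{i_0}$.

Then $\|w_i\|\le(1+\lambda)(1+\lambda/3)\le1+2\lambda$, and $\varphi_j(w_i)=\delta_{ij}$ within the block. A previously chosen $\varphi$ satisfies

$$|\varphi(w_i)|\le(1-\lambda)(1+\lambda/3)+\lambda/10\le1-\lambda/2.\qquad\square$$

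The first paragraph of this proof also shows that, in infinite dimensions,

$$d_X\big(1/(2\sqrt n)\big)\ge n\quad\text{for all }n.\tag{4}$$

A *model* is a convex distortion $(Z,\mathcal C,f)$ with $Z$ finite, $\mathcal C$ compact and $f$ being $\frac12$-Lipschitz. To treat $r=1$ and $r=2$ together, put $\gamma=ra^{r-1}\rho^2\ge\rho^2$ and define $\Phi$ by

$$(a+\rho^2y)^r=a^r+\gamma\,\Phi(y).$$

Then $\Phi(0)=0$ and $1\le\Phi'\le2$ on $[0,1]$. For a distribution $Q$ on $Z$, write $R_\Phi(Q,T)=\mathrm E_Q\min_{c\in T}\Phi(f(c,z))$.

**Lemma 7.** *Let $X$ be infinite-dimensional, and fix a countable list of triples, each consisting of a model, an integer $k$ and a tolerance $\tau>0$. There is a single norm $N$, with $\|x\|\le N(x)\le(1+\theta)\|x\|$, such that each triple has the following property.*

*There are finite sets $W_z$, $z\in Z$, in the $N$-ball of radius 3, and a map $\pi:X\to\mathcal C$. For any distribution $Q$ on $Z$, let $P_Q$ be the law of a uniform point of $W_z$ with $z\sim Q$. Then the risks in $(X,N)$ satisfy*

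1. *$R(P_Q,T)\ge a^r+\gamma R_\Phi(Q,\pi T)-\tau$ for all $T\in X^k$;*
2. *$R(P_Q,\rho T)\le a^r+\gamma R_\Phi(Q,T)+\tau$ for all $T\in\mathcal C^k$.*

**Proof:** Extend each distortion to $X$ by

$$\tilde f_z(x)=\min_{c\in\mathcal C}\Big\{f(c,z)+\tfrac12\|x-c\|\Big\}+\tfrac12\operatorname{dist}(x,\mathcal C).$$

This function is convex and 1-Lipschitz, and it agrees with $f(\cdot,z)$ on $\mathcal C$. Let $\pi(x)$ be a point of $\mathcal C$ nearest to $x/\rho$, chosen measurably. The first term above is $\frac12$-Lipschitz, so $\tilde f_z(x/\rho)\ge f(\pi(x),z)$ for all $z$.

The function $\tilde f_z$ is the supremum of its supporting affine functions $b+g(\cdot)$. These have $\|g\|\le1$. They also have $-1\le b\le2$, because $\tilde f_z(x)\ge\|x\|-1$ and $\tilde f_z(0)\le2$.

Give each triple a block of indices, containing $M\ge(40k/\tau)^2$ indices for each $z\in Z$, and apply Lemma 6. Let $W_z$ consist of the vectors $w_i$ assigned to $z$. For each index $i$ assigned to $z$, and each supporting function $b+g$ of $\tilde f_z$, define

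$$\psi_{i,b,g}=\big(a+\rho^2b+\rho g(w_i)\big)\varphi_i-\rho g .$$

The coefficient of $\varphi_i$, which we call $\kappa$, lies in $[a-3\rho,a+3\rho]\subset(0,2)$. Set

$$N(x)=\max\big\{\|x\|,\ \sup|\psi_{i,b,g}(x)|\big\},$$

with the supremum taken over all blocks. Since $\|\psi_{i,b,g}\|\le a+4\rho\le1+\theta$, this norm has the required equivalence constant. Direct substitution gives

$$\psi_{i,b,g}(w_i-x)=a+\rho^2\big(b+g(x/\rho)\big)-\kappa\varphi_i(x).\tag{5}$$

Put $e_i(x)=2|\varphi_i(x)|$ if $\|x\|\le4$, and $e_i(x)=0$ otherwise. Then

$$N(w_i-x)\ge a+\rho^2f(\pi(x),z)-e_i(x)\qquad(x\in X).\tag{6}$$

For $\|x\|\le4$ this follows from (5). For $\|x\|>4$ it follows from $\|w_i-x\|>2\ge a+\rho^2$.

Now let $x=\rho c$ with $c\in\mathcal C$. Then $\|w_i-x\|\le1+2\lambda+\rho\le a$. For $j\ne i$, in any block,

$$|\psi_{j,b,g}(w_i-x)|\le(a+3\rho)(1-\lambda/2+\rho)+3\rho\le a+7\rho-\lambda/2\le a .$$

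The expression (5) is positive for such $x$. Hence

$$N(w_i-\rho c)\le a+\rho^2f(c,z)+e_i(\rho c)\qquad(c\in\mathcal C).\tag{7}$$

By Cauchy–Schwarz, the average of $e_i(x)$ over $W_z$ is at most $8/\sqrt M$. Squaring (6) or (7) multiplies the error by at most 5, since the main term is at most 2 and $e_i(\rho c)\le1$. Taking a minimum over $k$ centers adds at most $k$ such errors. The total is at most $40k/\sqrt M\le\tau$. □

### 5.2 A hard model

In the model below, two centers serve a group of points well only if they sit at opposite words of an exponentially large code. This lowers the cost by order $t$, and mixing codewords gives the saving up. Each codeword is also penalized on a random fraction of the data, of order $t$, and one hidden codeword is penalized slightly less often. The learner has to find it.

**Proof of Theorem 5:** Fix $k\ge2$, a rational $t\in(0,1]$, and an integer $d$ with $100\le d\le d_X(t)$.

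*The centers.* By Hoeffding's inequality and a union bound, there is a set $\Sigma_+\subseteq\{\pm1\}^d$ of size $\lfloor e^{d/16}\rfloor$ whose distinct members satisfy $|\langle\sigma,\sigma'\rangle|\le d/2$. Note that $\ln|\Sigma_+|\ge d/17\ge8\ln2$. Let $\Sigma=\Sigma_+\cup(-\Sigma_+)$. Two members of $\Sigma$ that are not opposite differ in at most $3d/4$ coordinates.

There are $n=\lceil k/2\rceil$ *groups*, indexed by $\beta$. The first $n_0=\lfloor k/2\rfloor$ are *active*.

Take a $t$-shattered family of size $d$ with exact witnesses $v_\sigma$. Choose finitely many unit functionals that norm $E=\operatorname{span}\{v_\sigma\}$ within a factor 2, and let $X_0$ be their common kernel. Then

$$\|e+x\|\ge\max\{\|e\|/2,\ \|x\|/3\}\qquad(e\in E,\ x\in X_0).$$

By Auerbach's lemma, $X_0$ contains unit vectors $u_\beta$ ($\beta\le n$) and $u_\sigma$ ($\sigma\in\Sigma$) such that every linear combination of them has norm at least its largest coefficient in absolute value. For probability vectors $\mu$ on the groups and $\nu$ on $\Sigma$, put

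$$c(\mu,\nu)=\tfrac13\Big(\sum_\beta\mu_\beta u_\beta+\sum_\sigma\nu_\sigma(u_\sigma+v_\sigma)\Big),\qquad\bar\nu=\sum_\sigma\nu_\sigma\sigma\in[-1,1]^d .$$

The points $c(\mu,\nu)$ form a compact convex set $\mathcal C\subseteq B_X$, and

$$9\,\|c(\mu,\nu)-c(\mu',\nu')\|\ge\max\big\{\|\mu-\mu'\|_\infty,\ \|\nu-\nu'\|_\infty,\ t\|\bar\nu-\bar\nu'\|_\infty\big\}.\tag{8}$$

*The distortion.* Each group has points of two kinds:

$$\begin{aligned}z&=(\beta,i,s),\quad i\le d,\ s=\pm1:&F(c,z)&=4(1-\mu_\beta)+t(1-s\bar\nu_i),\\ z&=(\beta,B),\quad B\subseteq\Sigma_+:&F(c,z)&=4(1-\mu_\beta)+\max_{\sigma\in B\cup(-B)}\nu_\sigma ,\end{aligned}$$

where an empty maximum is zero. The function $F$ is convex, takes values in $[0,6]$, and is 45-Lipschitz by (8). So $f=F/90$ defines a model.

Apply Lemma 7 to all these countably many models, each with its $k$ and with every tolerance $\tau\in\{1,\frac12,\frac13,\dots\}$. This defines $N$.

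*The distributions.* Let $p=t/16$, $0<\Delta\le p$ and $\omega\in\Sigma_+^{n_0}$. To draw from $Q_\omega$, choose $\beta$ uniformly. If $\beta$ is inactive, output $(\beta,\emptyset)$. Otherwise do one of the following, each with probability $1/2$.

- Output $(\beta,i,s)$ with $(i,s)$ uniform.
- Output $(\beta,B)$, where $B$ contains each codeword independently, with probability $p-\Delta$ for $\omega_\beta$ and probability $p$ for the others.

Put $\Psi(y)=90\Phi(y/90)$, so that $\Psi(0)=0$ and $1\le\Psi'\le2$ on $[0,6]$. Let $K_\beta(T)$ be twice the expectation of $\min_{c\in T}\Psi(F(c,z))$ conditional on group $\beta$. Then

$$R_\Phi(Q_\omega,T)=\frac1{180n}\sum_\beta K_\beta(T).$$

Define a reference clustering $T_\omega$ as follows. In each active group it has two centers, with $\mu_\beta=1$ and with $\nu$ concentrated on $\omega_\beta$ and $-\omega_\beta$ respectively. In the inactive group, if there is one, it has one center with $\mu_\beta=1$. It uses $k$ centers, and $K_\beta(T_\omega)$ equals $(p-\Delta)\Psi(1)$ for active groups and 0 for the inactive group.

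*The cost of any $T\in\mathcal C^k$.* Say that a center *belongs* to $\beta$ if $\mu_\beta>1/2$, and let $k_\beta$ count these centers. Thus $\sum k_\beta\le k$. On the points of group $\beta$, every other center has $F\ge2$, while the second term of $F$ never exceeds 2. So when $k_\beta\ge1$, we may bound $\min_TF$ from below by the smallest second term among the centers belonging to $\beta$.

If $k_\beta=0$, then $K_\beta\ge4$. If $\beta$ is active and $k_\beta=1$, averaging over $s$ gives $K_\beta\ge t$.

Suppose that $\beta$ is active and $k_\beta=2$, with weights $\nu$ and $\nu'$. Let $\hat\sigma$ maximize $\min\{\nu_\sigma,\nu'_{-\sigma}\}$, and call the maximum $\vartheta$. Since $\nu_\sigma+\nu'_{-\sigma}\le1+\vartheta$,

$$\chi:=\sum_\sigma\nu_\sigma\nu'_{-\sigma}\le\frac14\sum_\sigma(\nu_\sigma+\nu'_{-\sigma})^2\le\frac{1+\vartheta}2 .$$

Independent codewords drawn from $\nu$ and $\nu'$ are opposite with probability $\chi$. Their expected fraction of differing coordinates is thus at most $(3+\chi)/4$, and by convexity it is at least $\|\bar\nu-\bar\nu'\|_1/(2d)$. The points of the first kind therefore contribute to $K_\beta$ at least

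$$t\Big(1-\frac{\|\bar\nu-\bar\nu'\|_1}{2d}\Big)\ge\frac{t(1-\chi)}4\ge2p(1-\vartheta).$$

Let $\hat p=\Pr[\hat\sigma\in B\cup(-B)]$. The points of the second kind contribute at least $\hat p\Psi(\vartheta)\ge\hat p\Psi(1)-2p(1-\vartheta)$. Hence $K_\beta\ge\hat p\Psi(1)$, and $\hat p=p$ unless $\hat\sigma=\pm\omega_\beta$.

Call an active group *solved* if $k_\beta=2$ and $\hat\sigma=\pm\omega_\beta$. In every active group,

$$K_\beta(T)\ge K_\beta(T_\omega)+2p(2-k_\beta)+\Delta\cdot\mathbf 1[\beta\text{ is unsolved}].$$

For $k_\beta=2$ this was just proved. In the other cases the right side is at most $2p(3-k_\beta)$, and the bounds $K_\beta\ge4$, $K_\beta\ge t$ and $K_\beta\ge0$ suffice for $k_\beta=0$, $k_\beta=1$ and $k_\beta\ge3$ respectively. The inactive group satisfies $K_\beta(T)\ge2p(1-k_\beta)$. Summing, and using $\sum k_\beta\le k$, we obtain

$$R_\Phi(Q_\omega,T)-R_\Phi(Q_\omega,T_\omega)\ge\frac{\Delta}{180n}\,\#\{\text{unsolved active groups}\}.\tag{9}$$

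*The information in a sample.* Choose $\omega$ uniformly, run a learner on $m$ draws from $P_{Q_\omega}$, and apply $\pi$ to its output. These draws can be simulated from draws of $Q_\omega$.

Fix an active $\beta$ and condition on the other coordinates of $\omega$. Compare $Q_\omega$ with the distribution in which all codewords of group $\beta$ have probability $p$. The Kullback–Leibler divergence is at most

$$\frac1{2n}\cdot\frac{\Delta^2}{p(1-p)}\le\frac{\Delta^2}{np}.$$

By Fano's inequality, $\beta$ is solved with probability at most $(m\Delta^2/(np)+\ln2)/\ln|\Sigma_+|$. This is at most $1/4$ whenever

$$m\le\frac{np\ln|\Sigma_+|}{8\Delta^2}.\tag{10}$$

Under (10), Markov's inequality shows that with probability at least $1/2$, at least $n_0/2\ge n/4$ active groups are unsolved. The same then holds for some fixed $\omega$. By (9) and Lemma 7, the excess risk in this event is at least $\rho^2\Delta/720-2\tau$. Scaling the data into the unit ball of $N$ divides it by at most 9.

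*Choice of parameters.* Take $\tau\le\epsilon$ and $\Delta=10^4\epsilon/\rho^2$, which is allowed if $t\ge16\cdot10^4\epsilon/\rho^2$. The excess risk then exceeds $\epsilon$. So the sample complexity exceeds the right side of (10), which is at least $\rho^4ktd/(C\epsilon^2)$.

It remains to remove the restrictions on $t$ and $d$. Given any $t'\in[\epsilon/c_\theta,1]$, use a rational $t\in[t'/40,t'/20]$. By (4) and monotonicity, $d_X(t)\ge\max\{100,d_X(t')\}$. This $t$ is allowed when $c_\theta$ is small enough. Taking the supremum over $d$ and $t'$ proves the theorem. □

**Remark.** Uniform convergence fails in $(X,N)$, even for a single center. Given $m$, use (4) to choose a model with $k=2$ and $|\Sigma_+|\ge2^{m+1}$, and let $Q$ be uniform on the points $(1,B)$. With probability at least $1-e^{-2}$, some codeword lies in none of the $m$ sampled sets. The center concentrated on it has distortion 0 on the sample and expected distortion $1/180$. The pointwise bounds (6) and (7) turn this into a gap of $\rho^2/180-o(1)$ between true and empirical *K*-median risk. The error tends to zero in probability as $\tau\to0$, since only finitely many centers are involved.

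**Corollary 8.** *Let $X$ be infinite-dimensional with nontrivial type, let $p$ be the supremum of the types of $X^*$, and let $1/p+1/q=1$. Fix $k\ge2$. Under every equivalent norm, K-median and K-means have sample complexity at most $\epsilon^{-(q+1)-o(1)}$. Under some norms arbitrarily close to the given one, they have sample complexity $\Omega(k/\epsilon^{q+1})$. If $X$ is a Hilbert space, these last norms have sample complexity $\widetilde\Theta(k/\epsilon^3)$.*

**Proof:** The upper bounds follow from Corollary 4. By (F4), for each $d$ there are $g_1,\dots,g_d\in B_{X^*}$ with $\|\sum y_ig_i\|\ge\|y\|_p/2\ge d^{-1/q}\|y\|_1/2$. So $d_X(t)\ge\lfloor(3t)^{-q}\rfloor$, and Theorem 5 applies. □

### 5.3 Spaces of trivial type

If $X$ has trivial type, Theorem 5 already shows that an arbitrarily small perturbation destroys 1-approximability. A larger perturbation makes $X$ as hard as a general metric space.

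**Theorem 9.** *Exactly one of the following holds.*

1. *$X$ has nontrivial type. Under every equivalent norm and for every $k$, both K-median and K-means are 1-approximable from samples.*
2. *$X$ has trivial type. Under some equivalent norm and for every $k$, K-median is $\alpha$-approximable from samples only if $\alpha\ge2$, and K-means only if $\alpha\ge4$.*

**Proof:** The first case follows from (F3) and Theorem 3. In the second case, fix $t$ with $d_X(t)=\infty$.

*The blocks.* For $s=1,2,\dots$ we construct functionals $g^s_i\in B_{X^*}$ ($i\le s^2$) and vectors $v^s_A$ ($A\subseteq\{1,\dots,s^2\}$) such that

$$\|v_A^s\|\le1/t,\qquad g^s_i(v^s_A)=\mathbf 1[i\in A],\qquad|g_i^{s'}(v_A^s)|\le1/6\quad(s'\ne s).$$

Suppose the earlier blocks have been chosen. For any $n$, a large enough $t$-shattered family contains $2n$ functionals that agree within $1/3$ on every earlier vector. Pair them up and take half-differences. This gives $n$ functionals that are still $t$-shattered and are at most $1/6$ in absolute value on the earlier vectors. Let $v_\sigma$ be exact witnesses for them.

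By the pigeonhole principle, there is a family of sign patterns, of density bounded below independently of $n$, on whose witnesses every earlier functional varies by at most $t/3$. For large $n$, the Sauer–Shelah lemma shows that this family shatters some $s^2$ coordinates. Keep the corresponding functionals. Put $v^s_A=(v_\sigma-v_{\sigma'})/(2t)$, where $\sigma,\sigma'$ come from the family and, on the kept coordinates, $\sigma$ is positive exactly on $A$ and $\sigma'$ is negative everywhere. The three requirements follow.

*The norm.* Let $\bar g^s$ be the average of the $g_i^s$, and define the equivalent norm

$$N(x)=\max\Big\{\tfrac t3\|x\|,\ \sup_{s,i}|g_i^s(x)-\bar g^s(x)|\Big\}.$$

Fix $s$, drop the superscript, and let $x_i=2v_{\{i\}}$. Then $N(x_i)\le2$.

If $|A|=s$ and $i\in A$, the numbers $g_j(x_i-v_A)$ lie in $\{0,\pm1\}$ and have average $(2-s)/s^2$. The other terms defining $N(x_i-v_A)$ are at most 1. So $N(x_i-v_A)\le1+1/s$. Hence the uniform distribution $P_A$ on $\{x_i:i\in A\}$ has a center of risk at most $(1+1/s)^r$.

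On the other hand, $\sum_i(g_i-\bar g)=0$, so every $c\in X$ satisfies

$$\frac1{s^2}\sum_iN(x_i-c)\ge\frac1{s^2}\sum_i(g_i-\bar g)(x_i-c)=2-\frac2{s^2}.$$

This lower bound survives truncation of the distances at 6, because if one distance exceeds 6 then all exceed 2.

*One center.* Choose $A$ uniformly among the sets of size $s$, and let $\hat c$ be computed from $m$ draws of $P_A$. Given the sample, the conditional mean of $P_A$ is within total variation distance $m/s$ of the uniform distribution on all the $x_i$. So the truncated *K*-median risk of $\hat c$ has expectation at least $2-2/s^2-6m/s$, and it never exceeds 6.

Given $\xi\in(0,1)$ and $m$, it follows that for large $s$ this risk is at least $2-\xi$ with probability at least $\xi/10$. In that event $R(P_A,\hat c)\ge(2-\xi)^r$, by Jensen's inequality.

*Any number of centers.* Fix $u$ with $N(u)=1$. Give weight $1/k$ to $P_A$ and to each of the atoms $100ju$, $1\le j<k$. The optimum is at most $(1+1/s)^r/k$.

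A clustering of risk below $4/k$ has a center within 4 of each atom and a center within 6 of the origin. These are all its centers, and the last one serves every $x_i$. Apply the one-center bound to the learner's center nearest the origin. For some $A$, the learner's risk is then at least $(2-\xi)^r/k$ with probability at least $\xi/10$.

Finally, scale the data by $1/(100k)$, a factor that is independent of $s$ and $m$. Given $\alpha<2^r$, choose $\xi$ with $(2-\xi)^r>\alpha$, then $\delta<\xi/10$ and $\epsilon$ small enough. No sample size satisfies Definition 1. □

## 6 Conclusions

Among bounds that are stable under small changes of the norm, the sample complexity of center-based clustering in infinite dimensions is $kD_X(\epsilon)/\epsilon^2$ for $k\ge2$, up to logarithms and a rescaling of $\epsilon$. It is finite exactly for the spaces of nontrivial type. It is attained by empirical risk minimization over a description scheme, including in spaces where uniform convergence fails.

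Two questions remain. Our bounds differ by logarithmic factors, which we have not tried to optimize. Also, an individual norm can be easier than its neighbors, as the Hilbert norm is. It would be interesting to know which classical norms share this advantage, and in particular whether the trace norm does.

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N., & Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM, 44*, 615–631.

Anthony, M., & Bartlett, P. L. (1999). *Neural network learning: Theoretical foundations*. Cambridge University Press.

Bartlett, P., Linder, T., & Lugosi, G. (1998). The minimax distortion redundancy in empirical quantizer design. *IEEE Transactions on Information Theory, 44*, 1802–1813.

Ben-David, S. (2007). A framework for statistical clustering with constant time approximation algorithms for *K*-median and *K*-means clustering. *Machine Learning, 66*, 243–257.

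Biau, G., Devroye, L., & Lugosi, G. (2008). On the performance of clustering in Hilbert spaces. *IEEE Transactions on Information Theory, 54*, 781–790.

Bucarelli, M. S., Larsen, M. F., Schwiegelshohn, C., & Toftrup, M. B. (2023). On generalization bounds for projective clustering. arXiv:2310.09127.

Czumaj, A., & Sohler, C. (2004). Sublinear-time approximation for clustering via random sampling. In *Proceedings of ICALP'04*, 396–407.

Diestel, J., Jarchow, H., & Tonge, A. (1995). *Absolutely summing operators*. Cambridge University Press.

Fefferman, C., Mitter, S., & Narayanan, H. (2016). Testing the manifold hypothesis. *Journal of the American Mathematical Society, 29*, 983–1049.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *Proceedings of NIPS'16*.

Graf, S., Luschgy, H., & Pagès, G. (2007). Optimal quantizers for Radon random vectors in a Banach space. *Journal of Approximation Theory, 144*, 27–53.

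Hanneke, S., & Shaeiri, A. (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

Hopkins, M., Kane, D. M., Lovett, S., & Mahajan, G. (2022). Realizable learning is all you need. In *Proceedings of COLT'22*.

Laloë, T. (2010). $L_1$-quantization and clustering in Banach spaces. *Mathematical Methods of Statistics, 19*, 136–150.

Massart, P., & Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics, 34*, 2326–2366.

Milman, V. D., & Schechtman, G. (1986). *Asymptotic theory of finite dimensional normed spaces*. Springer.

Montasser, O. (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

Shalev-Shwartz, S., Shamir, O., Srebro, N., & Sridharan, K. (2010). Learnability, stability and uniform convergence. *Journal of Machine Learning Research, 11*, 2635–2670.

Soloff, J. A., Barber, R. F., & Willett, R. (2024). Stability via resampling: Statistical problems beyond the real line. arXiv:2405.09511.

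Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning, 8*, 1–230.
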